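# How few random restarts are enough? An instance-optimal stopping rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization with random restarts needs a rule for when to stop. Dick, Wong and Dann proposed stopping once the probability of the unseen local minima is below $c$ with confidence $1-\delta$. Their guarantee needs a bound on the number of minima and weakens as that bound grows. We show that this cannot be repaired for their rule, and we give a rule with confidence $1-\delta$ on every problem. Its expected number of restarts is optimal problem by problem, among all valid rules that observe which restarts coincide. Up to an iterated logarithm, which we prove unavoidable, the ratio to the optimum is at most a universal constant. It tends to one, uniformly over problems, when $\ln(1/c)=o(\ln(1/\delta))$.

## 1 Introduction

Non-convex problems such as K-means are commonly solved by repeating a local search from random starting points. Progress can be measured by the *missing mass*, the probability that one more search ends in a minimum not seen before. Dick, Wong and Dann stop when a Good–Turing confidence bound on this mass falls below $c$. For problems with at most $N$ minima, their main theorem bounds the failure probability by

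$$\frac{\delta}{c^2}\Big(cN+2(2\sqrt2+\sqrt3)\sqrt{cN\ln(3/\delta)}\Big).$$

They leave open whether the bound $\delta$ holds without any assumption on $N$.

Other rules achieve the bound $\delta$ by a union bound over time. The harder question is the cost: *on a given problem, how many restarts does the guarantee require, and can one rule attain that number without knowing the problem?*

We answer with an explicit number $n^*$, a lower bound that applies even to rules designed for the true distribution, and a single rule that attains it. The bounds are non-asymptotic, with universal constants. This uniformity matters. If one fixes a problem and lets $\delta\to0$, discovery becomes negligible and every problem costs $\ln\delta/\ln(1-c)$ to first order. Our results also cover problems on which new minima are still appearing at the stopping time.

### 1.1 Problem Formalization

Restarts return independent draws from an unknown distribution $p$ on a countable set $\mathcal I$ of minima. After $n$ restarts, let $N_i(n)$ be the count of minimum $i$, and let $F_j(n)$ be the number of minima with count $j$. We call $(F_j(n))_{j\ge1}$ the *profile*. The missing mass is

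$$M_n=\sum_{i:\,N_i(n)=0}p_i .$$

A *rule* is a stopping time $\sigma$ that observes which restarts returned the same minimum and may use independent randomness. It is *valid* if

$$\mathbb P_q(\sigma<\infty,\ M_\sigma\ge c)\le\delta\quad\text{for every distribution }q\text{ on a countable set}.$$

A valid rule may be tuned to be fast on one particular $p$.

Throughout, $0<c\le1/2$ and $0<\delta\le1/4$, and

$$L=\ln(1/\delta),\qquad b=-\ln(1-c),\qquad \pi_j(\lambda)=e^{-\lambda}\lambda^j/j!.$$

The letter $C$ denotes universal constants, whose values may change from line to line.

## 2 Overview of Existing Stopping Rules

### 2.1 Bayesian, Heuristic and Asymptotic Rules

Boender and Rinnooy Kan (1987) minimize a posterior expected loss. Lagaris and Tsoulos (2008) give heuristics aimed at finding all minima, and Hart (1998) gives rules with asymptotic guarantees. The Good–Turing criterion of de Amorim (2026) targets the probability of improving the best value found, and its overall confidence level is argued informally.

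### 2.2 Frequentist Rules with Finite-Sample Guarantees

**The HCS rule.** The closest work is the high-confidence stopping (HCS) rule of Dick, Wong and Dann. It uses an inequality of McAllester and Schapire (2000) and stops when

$$F_1(n)/n+(2\sqrt2+\sqrt3)\sqrt{\ln(3/\delta)/n}<c. \tag{1}$$

**Rules from other confidence bounds.** Ben-Hamou, Boucheron and Ohannessian (2017) give variance-sensitive Good–Turing intervals under Poisson sampling. Maurer (2022) bounds the missing mass by the frequency of recent discoveries. Dividing $\delta$ among the times at which such a bound is checked gives a valid rule with no assumption on $N$. We know of no instance-wise optimality result for these rules, and no earlier determination of the optimal cost.

**Related goals.** Lladser, Gouet and Reeder (2011) obtain exact prediction intervals from further sampling, assuming that undiscovered species remain. Colombi et al. (2026) stop on the largest unseen probability in a Bernoulli product model.

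## 3 An instance-optimal high-confidence stopping rule

We first bound the missing mass using the whole profile. We then describe the rule and analyze it.

### 3.1 Bounding the missing mass

The estimator $F_1(n)/n$ of Good (1953) is the chance that erasing one restart at random loses a minimum. We instead erase each restart independently with probability $w$. The chance that no minimum is lost is then $\prod_j(1-w^j)^{F_j(n)}$.

**Lemma 1.** *For every $p$, $n\ge1$ and $w\in[0,1)$,*

$$\mathbb E\left[\frac{\prod_{j\ge1}(1-w^j)^{F_j(n)}}{(1-wM_n)^n}\right]\le1 .$$

*Proof.* If no minimum is lost, then $M_n$ is the missing mass of the retained restarts. When $k$ restarts are retained, exchangeability lets us take them to be the first $k$. Given these, the others find nothing new with probability $(1-M_k)^{n-k}$. The expectation therefore equals

$$\mathbb E\sum_{k=0}^n\binom nk\frac{(1-w)^k\,(w(1-M_k))^{n-k}}{(1-wM_k)^n}
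=\mathbb E\sum_{k=0}^n\binom nk a_k^k(1-a_k)^{n-k},\qquad a_k=\frac{1-w}{1-wM_k}.$$

Fix the sample, and note that $a_0\ge\dots\ge a_n$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. The $k$th summand is the probability that $\#\{l:U_l\le a_k\}-k=0$. This quantity strictly decreases in $k$, so the events are disjoint and the sum is at most one. □

This suggests measuring the evidence against $M_n\ge c$ by

$$\hat\Phi_n(w)=\sum_{j\ge1}F_j(n)\ln(1-w^j)-n\ln(1-cw).$$

By Lemma 1 and Markov's inequality,

$$\mathbb P\big(M_n\ge c,\ \hat\Phi_n(w)\ge h\big)\le e^{-h}. \tag{2}$$

### 3.2 Description of the erasure rule

> **Algorithm 1: Erasure rule**
>
> **Parameters:** $c$ and $\delta$. Put $\gamma=1+1/L$. For $k\ge1$, put $n_k=\lfloor\gamma^kL/b\rfloor$ and $h_k=\gamma\,(L+3\ln(k+1))$.
>
> **Rule:** Stop after $n_k$ restarts, for the first $k$ with $\displaystyle\max_{0\le w<1}\hat\Phi_{n_k}(w)\ge h_k$.

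The maximization is concave in $u=-\ln(1-cw)$, by Lemma 2 in the appendix. Geometric spacing is a standard device in sequential analysis; see Howard et al. (2021). We write $\tau$ for the stopping time of Algorithm 1.

### 3.3 Theoretical analysis

Hypothesis 1 of Dick, Wong and Dann asserts that the HCS rule is valid. It is false. Let $p^{a,N}$ have one main minimum of mass $1-a$ and $N$ further minima of mass $a/N$ each.

**Proposition 1.** *For any $c$ and $\delta$, the failure probability of rule (1) has supremum one over finitely supported distributions.*

*Proof.* Let $B_n$ count the restarts that miss the main minimum, so that $F_1(n)\le B_n+1$. Fix $\eta>0$. For $a=c$, the law of the iterated logarithm shows that (1), with $B_n+1$ in place of $F_1(n)$, almost surely holds at some time. It therefore holds by some fixed time $n_0$ with probability above $1-\eta$. This probability is continuous in $a$ and does not depend on $N$, so the same is true for some $a>c$. For large $N$, we have $M_n\ge a(1-n_0/N)\ge c$ for all $n\le n_0$. □

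**Proposition 2.** *The erasure rule is valid.*

*Proof.* As a function of $u\in[0,b)$, the evidence at time $n_k$ is concave, vanishes at zero, and is at most $n_ku$. Suppose it reaches $h_k$ at $u^*$. Then $u^*\ge h_k/n_k\ge b\gamma^{1-k}$, so one of the $k$ points $b\gamma^{-1},\dots,b\gamma^{-k}$ lies in $[u^*/\gamma,u^*]$. By concavity, the evidence at that point is at least $h_k/\gamma$. By (2), the failure probability is at most $\sum_{k\ge1}k\delta(k+1)^{-3}<\delta$. □

**The cost of a problem.** Replace the profile by its mean after a Poisson$(t)$ number of restarts, $\varphi_j(t)=\sum_i\pi_j(tp_i)$. Define

$$\Phi_t(w)=\sum_{j\ge1}\varphi_j(t)\ln(1-w^j)-t\ln(1-cw),\qquad J(t)=\max_{0\le w<1}\Phi_t(w),$$

$$n^*=n^*(p,c,\delta)=\inf\{t>0:J(t)\ge L\}.$$

Lemma 3 shows that $L/b\le n^*<\infty$. Our error terms are

$$\varepsilon_0=\Big(\frac{\ln(L/c)}{L}\Big)^{1/3},\qquad D=\ln\big(1+\ln(bn^*/L)\big).$$

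**Proposition 3.** *For every $p$ and every valid rule $\sigma$,*

$$\mathbb E_p\sigma\ \ge\ n^*\max\{1-C\varepsilon_0,\ 1/C\}.$$

*Proof.* The idea is to add to $p$ random numbers of minima with weights $p_iw,\ p_iw^2,\dots$. With probability about $e^{-J(t)}$, the new problem produces a profile typical of $p$ while its missing mass is still at least $c$. A valid rule must therefore wait until $J(t)$ is close to $L$. The appendix gives the full proof. □

**Proposition 4.** *For every $p$,*

$$\mathbb E_p\tau\le n^*\big(1+C/\sqrt L+CD/L\big).$$

*Moreover, some valid rule $\sigma_p$, designed for $p$, has $\mathbb E_p\sigma_p\le n^*(1+C/\sqrt L)$.*

*Proof.* The evidence falls short of $J(n)$ only by order $\sqrt{J(n)}$, and $J$ grows at least linearly beyond $n^*$. The appendix gives the full proof. □

**Theorem 1.** *For every distribution $p$ on a countable set, the erasure rule stops almost surely and*

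$$\mathbb P_p(M_\tau<c)\ge1-\delta .$$

*Let $\mathrm{OPT}(p)$ be the infimum of $\mathbb E_p\sigma$ over all valid rules. Then*

$$\mathbb E_p\tau\ \le\ \Big(1+C\min\{1,\varepsilon_0\}+\frac{CD}{L}\Big)\,\mathrm{OPT}(p).$$

*Furthermore, $n^*/C\le\mathrm{OPT}(p)\le Cn^*$ and $|\mathrm{OPT}(p)/n^*-1|\le C\varepsilon_0$.*

*Proof.* Proposition 3 gives $n^*\le(1+C\min\{1,\varepsilon_0\})\,\mathrm{OPT}(p)$. Combine this with Propositions 2 and 4, using $L^{-1/2}\le\min\{1,\varepsilon_0\}$. □

The problem enters the ratio only through the iterated logarithm $D$. No single rule avoids this term.

**Theorem 2.** *Fix $c$, $\delta$ and a valid rule $\sigma$. There is a sequence of finitely supported $p$ along which $\mathbb E_p\sigma/n^*\to\infty$ and $\mathbb E_p\sigma\ge n^*D/(CL)$.*

*Proof.* On the problems $p^{a,N}$ with large $N$, the rule acts as a sequential test of $a\ge c$. The iterated-logarithm phenomenon of Farrell (1964) then applies. The appendix gives a direct proof. □

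Several general ideas in this analysis are inherited. Instance-wise lower bounds by change of measure go back at least to Chernoff (1959). Competing with procedures that know $p$ but ignore labels follows Orlitsky and Suresh (2015) and Valiant and Valiant (2016). That a profile carries only a sublinear amount of information is central to Orlitsky, Santhanam and Zhang (2003).

## 4 Analytical Comparison

### 4.1 Effect of Rule Parameters

With at most $N$ minima, $J(t)\ge tcw-Nw/(1-w)$ for every $w$. Taking $w=\sqrt L/(\sqrt N+\sqrt L)$ gives

$$n^*\le(\sqrt N+\sqrt L)^2/c .$$

The HCS rule always makes more than $20\ln(3/\delta)/c^2$ restarts. For a single minimum and $c=\delta=0.1$, it makes more than 7000, while the erasure rule stops at $n_5=132$.

### 4.2 Comparison Against Other Rules

A sharper Good–Turing inequality could not give Theorem 1. With a single minimum and fixed $c$, the erasure rule makes $(1+o(1))L/b\le(1+o(1))L/c$ restarts as $\delta\to0$, by Lemma 3 and Proposition 4. The next result shows that every Good–Turing threshold rule is slower by a factor of order at least $\ln(1/c)/\ln\ln(1/c)$ when $c$ is small.

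**Proposition 5.** *Fix $c<1/2$, and let $\lambda\ge\ln(1/(2c))$ solve $e^{-\lambda}(1+\lambda/2)=2c$. Consider valid rules $\inf\{n:F_1(n)\le s_n\}$, with deterministic thresholds that may depend on $c$ and $\delta$. As $\delta\to0$, their number of restarts on a single minimum is at least*

$$(1-o(1))\,\frac Lc\cdot\frac{\lambda}{2+2\ln(1+\lambda/2)} .$$

*Proof.* Suppose the rule stops at time $n$ on a single minimum. Validity for the distribution $(1-c,c)$ gives $(1-c)^n\le\delta$. Hence $n\to\infty$ and $s_n\ge0$. Every distribution must then satisfy $\mathbb P(F_1(n)=0,\ M_n\ge c)\le\delta$.

Take the uniform distribution on $N=\lfloor n/\lambda\rfloor$ minima. Its counts are independent Poisson$(\lambda)$ variables conditioned to sum to $n$. So $\delta$ is at least the unconditioned probability of the event $E$ that the counts sum to $n$, none equals 1, and at least $cN$ equal 0.

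Form $\nu$ from Poisson$(\lambda)$ by moving the mass at 1 equally to 0 and 2. Then $\nu$ has mean $\lambda$, $\nu(0)=2c$, and

$$\kappa:=\mathrm{KL}(\nu\,\|\,\mathrm{Poi}(\lambda))\le2c\ln(1+\lambda/2)+2c .$$

Under $\nu^{\otimes N}$, the counts sum to $n$ with probability of order $N^{-1/2}$, by the local limit theorem. Fix $\eta>0$. By Hoeffding's inequality, it is exponentially unlikely that there are fewer than $cN$ zeros or that the log-likelihood ratio exceeds $N(\kappa+\eta)$. Thus $\delta\ge\mathbb P(E)\ge e^{-N(\kappa+o(1))}$, which gives the claim. □

## 5 Conclusion

We determined the number of restarts needed to certify a small missing mass on each problem, and gave one rule that attains it up to an unavoidable iterated logarithm. The optimality concerns rules that observe coincidences between restarts, so structural knowledge of the objective could still help. The leading constant is one when $\ln(1/c)=o(L)$ and $D=o(L)$. For smaller $c$ we determine the optimum only within a universal factor, and its sharp constant remains open. We have not tuned the thresholds for moderate $\delta$ or run experiments.

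## References

A. Ben-Hamou, S. Boucheron, and M. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23, 2017.

C. Boender and A. Rinnooy Kan. Bayesian stopping rules for multistart global optimization methods. *Mathematical Programming*, 37, 1987.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

A. Colombi, M. Beraha, A. Painsky, and S. Favaro. Confidence intervals for maximum unseen probabilities, with application to sequential sampling design. arXiv:2601.20320, 2026.

R. C. de Amorim. An interpretable Good–Turing restart criterion for k-means++. arXiv:2607.08243, 2026.

T. Dick, E. Wong, and C. Dann. How many random restarts are enough? Manuscript, Carnegie Mellon University.

R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 1964.

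I. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

W. Hart. Sequential stopping rules for random optimization methods with applications to multistart local search. *SIAM Journal on Optimization*, 9, 1998.

S. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49, 2021.

I. Kontoyiannis, P. Harremoës, and O. Johnson. Entropy and the law of small numbers. *IEEE Transactions on Information Theory*, 51, 2005.

I. Lagaris and I. Tsoulos. Stopping rules for box-constrained stochastic global optimization. *Applied Mathematics and Computation*, 197, 2008.

M. Lladser, R. Gouet, and J. Reeder. Extrapolation of urn models via Poissonization: accurate measurements of the microbial unknown. arXiv:1109.2990, 2011.

A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

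D. McAllester and R. Schapire. On the convergence rate of Good-Turing estimators. In *COLT*, 2000.

A. Orlitsky, N. Santhanam, and J. Zhang. Always Good Turing: asymptotically optimal probability estimation. *Science*, 302, 2003.

A. Orlitsky and A. Suresh. Competitive distribution estimation: why is Good-Turing good. In *NIPS*, 2015.

G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *STOC*, 2016.

## A Appendix

### A.1 Lemmas

Put $g_j(w)=-\ln(1-w^j)$ for $j\ge1$, and $g_0=0$. Given numbers $x_j\ge0$ with $\sum_{j\ge1}jx_j=t>0$, define

$$\Gamma(w)=\sum_{j\ge1} x_jg_j(w),\qquad \Phi(w)=-t\ln(1-cw)-\Gamma(w),$$

$$H=w\Gamma'(w)-\Gamma(w)=\sum_{j\ge1} x_j\Big[\frac{(j-1)w^j}{1-w^j}+\big(e^{g_j}-1-g_j\big)\Big]. \tag{3}$$

The choice $x_j=F_j(n)$ gives $\hat\Phi_n$, and $x_j=\varphi_j(t)$ gives $\Phi_t$. After Lemma 2 we always use the second choice.

**Lemma 2.** *The function $\Phi$ is concave in $u=-\ln(1-cw)$ and tends to $-\infty$ as $w\to1$. If $w\in(0,1)$, $x\ge0$ and*

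$$\xi(w):=w\big[(1-cw)\Gamma'(w)-ct\big]\le x,$$

*then $tcw^2\le4(\Phi(w)+2x)$ and $H\le5(\Phi(w)+2x)$.*

*Proof.* Each function $(1-w)g_j'(w)=jw^{j-1}/(1+w+\dots+w^{j-1})$ is nondecreasing. Hence so are $(1-w)\Gamma'$ and $(1-cw)\Gamma'$. Concavity follows from $d\Phi/du=t-(1-cw)\Gamma'/c$. The limit holds because $g_j(w)\to\infty$.

Let $\chi(y)=y+(1-y)\ln(1-y)=\sum_{k\ge2}y^k/(k(k-1))$. Then $y^2/2\le\chi(y)\le y^2$ and $\chi(cw)\le c^2\chi(w)$. Monotonicity of $(1-w)\Gamma'$ and the hypothesis give

$$\Gamma(w)\le\Gamma'(w)\,(w-\chi(w))\le\frac{ct\,(w-\chi(w))}{1-cw}+2x .$$

Since $-\ln(1-cw)=(cw-\chi(cw))/(1-cw)$, we obtain

$$\Phi(w)+2x\ge t\,\frac{c\chi(w)-\chi(cw)}{1-cw}\ge\frac{tcw^2}4 .$$

Finally,

$$H=\Phi+w\Gamma'+t\ln(1-cw)\le\Phi+2x+\frac{t\chi(cw)}{1-cw}\le\Phi+2x+tcw^2 .\qquad\square$$

**Lemma 3.** *The ratio $J(t)/t$ is nondecreasing and tends to $b$. Hence $L/b\le n^*<\infty$, with $J(t)\le Lt/n^*$ for $t<n^*$ and $J(t)\ge Lt/n^*$ for $t>n^*$. Writing $m(t)=\sum_ip_ie^{-tp_i}$, we also have*

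$$J(2t)\ge t\,(c-m(t))_+^2/(2c). \tag{4}$$

*Proof.* Expanding $wg_j'(w)=j\sum_{r\ge1}w^{rj}$ gives

$$w\Gamma'(w)=\sum_i\sum_{r\ge1}tp_iw^r\,e^{-tp_i(1-w^r)}. \tag{5}$$

So $\Gamma(w)/t$ is nonincreasing in $t$ and is at most $m(t(1-w))\ln\frac1{1-w}$, which tends to zero as $t\to\infty$. This proves the first two sentences.

For (4), suppose $\eta=c-m(t)>0$ and take $w=\eta/(2c)\le1/2$. Then

$$J(2t)\ge2t\big[cw-(c-\eta)(w+w^2)\big]\ge2t(\eta w-cw^2)=t\eta^2/(2c).\qquad\square$$

**Lemma 4.** *(a) Let $B$ contain the elements of a finite set independently. Given $B$, let $f$ be a sum of independent Bernoulli$(\beta_i)$ variables, $i\in B$, for fixed $\beta_i\le\beta\le1/2$. If $a=\mathbb Ef$, then*

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(f\mid B)\,\|\,\mathrm{Poi}(a)\big)\le2\beta .$$

*(b) If $f$ is a sum of independent Bernoulli variables and $a=\mathbb Ef$, then $\mathbb E[-\ln\pi_f(a)]\le4a^{3/5}$.*

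*Proof.* We may assume $a>0$.

(a) Theorem 1 of Kontoyiannis, Harremoës and Johnson (2005) states that a sum of independent Bernoulli$(\beta_i)$ variables with mean $\mu$ has divergence at most $\mu^{-1}\sum_i\beta_i^3/(1-\beta_i)$ from Poi$(\mu)$. For $\mu=\sum_{i\in B}\beta_i$, this is at most $\beta$. Replacing Poi$(\mu)$ by Poi$(a)$ adds $\mu\ln(\mu/a)-\mu+a\le(\mu-a)^2/a$. The claim follows from $\operatorname{Var}\mu\le\beta a$.

(b) Stirling's bound gives $\ln f!\le f\ln f-f+f^{3/5}$, and $\mathbb Ef^{3/5}\le a^{3/5}$. Jensen's inequality for the size-biased law gives

$$\mathbb E[f\ln(f/a)]\le a\ln(\mathbb Ef^2/a^2)\le a\ln(1+1/a)\le\tfrac52a^{3/5}.$$

Adding these bounds proves the claim. □

**Lemma 5.** *Let $n\ge1$ be an integer with $J=J(n)>h\ge0$, and let $w$ maximize $\Phi_n$. Then*

$$\mathbb P_p\big(\hat\Phi_n(w)<h\big)\le C\exp\Big(-\frac{(J-h)^2}{288J}\Big).$$

*Proof.* The maximizer is interior, so $\xi(w)=0$. Lemma 2 gives $ncw^2\le4J$ and $H\le5J$. Put $a=\Gamma(w)/n$. Then $a\le-\ln(1-cw)\le2cw$, so $a^2n\le8J$. With $G_l=\sum_ig_{N_i(l)}(w)$, the event in question is $\{G_n-an>J-h\}$.

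Let $K\sim\mathrm{Poi}(n)$ be independent of the restarts. The counts at time $K$ are independent. By (3), for $0\le s\le1$,

$$\mathbb Ee^{s(G_K-an)}\le\exp\sum_j\varphi_j(n)\,(e^{sg_j}-1-sg_j)\le e^{s^2H}.$$

Also $\mathbb Ee^{-sa(K-n)}\le e^{s^2a^2n/2}$. By Cauchy–Schwarz, $\mathbb Ee^{\theta(G_K-aK)}\le e^{18\theta^2J}$ for $0\le\theta\le1/2$.

We now return to a fixed sample size. Given the counts at time $l\ge2$, the last restart is uniform among the $l$ restarts. Since $g_{j-1}\ge g_j$ for $j\ge2$, the conditional mean of $G_{l-1}$ is at least $(1-1/l)G_l$. By Jensen's inequality, $\mathbb E\psi(G_l/l)$ is nonincreasing in $l$ for every nondecreasing convex $\psi$.

Take $\psi(z)=e^{\theta n(z-a)_+/2}$. For $l\ge n/2$, we have $\psi(G_l/l)\le1+e^{\theta(G_l-al)}$. Since $\mathbb P(n/2\le K\le n)\ge1/C$,

$$\mathbb Ee^{\theta(G_n-an)/2}\le\mathbb E\psi(G_n/n)\le Ce^{18\theta^2J}.$$

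Apply Markov's inequality with $\theta=(J-h)/(72J)$. □

### A.2 Proofs

#### Proof of Proposition 3

Let $(K_t)$ be an independent unit-rate Poisson process. Then

$$\mathbb E_p\sigma=\int_0^\infty\mathbb P_p(\sigma>K_t)\,dt. \tag{6}$$

Given the counts of $K$ restarts, their order is uniformly random. The conditional probability that $\sigma\le K$ is therefore a function $A$ of the profile alone, the same for every distribution.

Consider any countable family of atoms with weights $v$ of finite total $V$. Give them independent Poi$(sv)$ counts, for some $s>0$. This is a sample of Poisson size from the normalized weights. The missing mass never increases, so validity implies

$$\mathbb E\big[A\,\mathbf 1\{\text{total weight of atoms with count }0\ \ge cV\}\big]\le\delta. \tag{7}$$

Below, $\lambda_i=tp_i$.

**Part I: the bound $1-C\varepsilon_0$.**

*Step 1: parameters.* Fix $0<\varepsilon<1/96$, and set $t=(1-96\varepsilon)n^*$ and $x=16\varepsilon L$. By Lemma 3, $J(t)\le L-6x$.

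If $\xi(1-\varepsilon)\ge x$, use continuity to choose $w\in(0,1-\varepsilon]$ with $\xi(w)=x$, and put $d=0$. Otherwise put $w=1-\varepsilon$ and choose $d>0$ so that

$$\xi(w)+wt(1-c)d=x. \tag{8}$$

Thus (8) holds in both cases, and Lemma 2 gives

$$tcw^2\le4L,\qquad H\le5L .$$

If $d>0$, then $\xi(w)\ge-wct$ gives $td\le(2x+2tcw^2)/w^2\le16L$. So $(1-w)td\le x$ in both cases.

Put $\ell=\ln(1/(c\varepsilon^2))$ and $\Lambda=\ell/\varepsilon$. The minima with $w\lambda_i>\Lambda$ contribute to (5) at most

$$(tw/\varepsilon)\,e^{-\ell/w}\le tw^2e^{-\ell}/\varepsilon=\varepsilon tcw^2\le x/4 .$$

Hence there is a finite set $\mathcal U\subseteq\{i:w\lambda_i\le\Lambda\}$ with

$$\Gamma_{\mathcal U^c}(w)\le w\Gamma'_{\mathcal U^c}(w)\le x/2. \tag{9}$$

Here a subscript restricts the sum over minima, and the first inequality is convexity.

*Step 2: a random alternative problem.* Let $\alpha_{i,r}=e^{-\lambda_i(1-w^r)}$. Take the following atoms:

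- every $i\in\mathcal I$, with weight $p_i$;
- for every $i\in\mathcal U$ and $r\ge1$, an independent Poi$(\alpha_{i,r})$ number of *copies* of type $(i,r)$, each with weight $p_iw^r$;
- one padding atom, with weight $d$.

Their total weight $V$ is almost surely finite. Under the law $R$, an atom of weight $v$ receives an independent Poi$((1-cw)tv)$ count. Inequality (7) holds under $R$, by conditioning on the weights.

Under a second law $Q$, the weights have the same distribution and the counts are again conditionally independent. The padding atom has count 0. Each original atom $i\notin\mathcal U$ has a Poi$(\lambda_i)$ count. The atoms in $\mathcal U$ and all copies are *tilted*: with weight $v$, such an atom has

$$\text{count }0\text{ with probability }\pi_0(tv)\,e^{wtv},\qquad\text{count }j\ge1\text{ with probability }\pi_j(tv)(1-w^j).$$

These probabilities sum to one.

Let $K$ be the total count and $S$ the weight of the tilted atoms with count 0. Let $G$ be the sum of $g_{\text{count}}(w)$ over the tilted atoms. Put

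$$T=-K\ln(1-cw)-G,\qquad\Delta=wt\,(S+d-cV).$$

Multiplying the likelihood ratios of the atoms gives, $Q$-almost surely,

$$Z:=\ln\frac{dQ}{dR}=T-cwtV+wtS+td=T+\Delta+(1-w)td. \tag{10}$$

*Step 3: matching the profile of $p$.* Let $N'=(N'_i)_{i\in\mathcal I}$ be the counts of the original atoms. Let $Y_{i,r,j}$ be the number of copies of type $(i,r)$ with count $j$. Under $Q$, Poisson splitting makes the $Y_{i,r,j}$ independent Poisson variables, independent of $N'$, with means

$$\mathbb EY_{i,r,0}=\alpha_{i,r+1},\qquad \mathbb EY_{i,r,j}=\pi_j(\lambda_i)\,w^{rj}(1-w^j)\quad(j\ge1).$$

For $j\ge1$, the totals $f_j=\sum_{i,r}Y_{i,r,j}$ are therefore independent Poisson variables with means $a_j=w^j\sum_{i\in\mathcal U}\pi_j(\lambda_i)$. Given $f=(f_j)$, the types of these copies are independent, with laws that depend only on their counts.

Define a third law $Q'$ as follows.

1. Draw independent $N_i\sim\mathrm{Poi}(\lambda_i)$ for $i\in\mathcal I$.
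2. Erase each $i\in\mathcal U$ independently with probability $w^{N_i}$, which is one if $N_i=0$. Put $N'_i=0$ if $i$ is erased, and $N'_i=N_i$ otherwise.
3. For each erased $i$ with $N_i=j\ge1$, create one copy with count $j$. Draw its type independently, as under $Q$.
4. Draw the $Y_{i,r,0}$ independently of the rest, as under $Q$.

Under $Q'$, the overall profile is exactly that of $(N_i)$. Hence

$$\mathbb E_{Q'}A=\mathbb P_p(\sigma\le K_t).$$

The law of $N'$ and the means of all $Y_{i,r,j}$ are the same under $Q$ and $Q'$. Only the conditional law of $f$ given $N'$ has changed, so

$$\rho:=\frac{dQ'}{dQ}=\frac{Q'(f\mid N')}{\prod_{j\ge1}\pi_{f_j}(a_j)} .$$

When $\Delta\ge0$ and the padding atom has count 0, the event in (7) occurs. Therefore

$$\delta\ge\mathbb E_{Q'}\big[A\,\mathbf 1\{\Delta\ge0\}\,e^{-Z}/\rho\big]. \tag{11}$$

In Steps 4 and 5, all moments are taken under $Q'$.

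*Step 4: the cost of matching.* The vector $N'$ determines the erased set $B=\{i\in\mathcal U:N_i'=0\}$. Given $N'$, the $N_i$ with $i\in B$ are independent Poi$(w\lambda_i)$ variables. So Lemma 4(a) applies to $f_1$, with $\beta_i=\pi_1(w\lambda_i)\le1/2$.

Use $Q'(f\mid N')\le Q'(f_1\mid N')$, and apply Lemma 4(b) to each $f_j$ with $j\ge2$. By (3), $\sum_{j\ge2}ja_j\le2H$. Hölder's inequality then gives

$$\mathbb E\ln\rho\le1+4\sum_{j\ge2}a_j^{3/5}\le1+4\Big(\sum_{j\ge2}ja_j\Big)^{3/5}\Big(\sum_{j\ge2}j^{-3/2}\Big)^{2/5}\le CL^{3/5}.$$

Also $\mathbb E(\ln\rho)_-\le\mathbb E\rho^{-1}\le1$. By Markov's inequality, $Q'(\ln\rho>x)\le CL^{3/5}/x$.

*Step 5: moments.* Under $Q'$, we have $K=\sum_iN_i$ and $G=\sum_{i\in\mathcal U}g_{N_i}(w)$. By (3), $\operatorname{Var}G\le\sum_j\varphi_j(t)g_j^2\le2H$. Together with (9), this gives

$$\mathbb ET\le J(t)+x/2,\qquad\operatorname{Var}T\le2t(2cw)^2+4H\le CL .$$

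Both $wtS$ and $t(V-1-d)$ have mean

$$\sum_{i\in\mathcal U}\sum_{r\ge1}\lambda_iw^r\alpha_{i,r}=w\Gamma'_{\mathcal U}(w).$$

By (8) and (9), it follows that

$$\mathbb E\Delta=x-(1-cw)\,w\Gamma'_{\mathcal U^c}(w)\in[x/2,\,x].$$

Each of $wtS$ and $t(V-1-d)$ is a sum of independent terms. There is one term for each Poisson variable $Y_{i,r,0}$. There is also one for each $i\in\mathcal U$, determined by whether $i$ is erased and by the copy created for it. Bounding the variances of the latter terms by their second moments, both sums have variance at most

$$\sum_{i\in\mathcal U}\sum_{r\ge1}(\lambda_iw^r)^2\alpha_{i,r}\le(\Lambda+2)\sum_{j\ge2}\varphi_j(t)\frac{(j-1)w^j}{1-w^j}\le(\Lambda+2)H .$$

The first inequality uses $y^2e^y\le(y+2)\sum_{j\ge2}(j-1)y^j/j!$, which holds coefficient by coefficient, at $y=\lambda_iw^r\le\Lambda$. Hence $\operatorname{Var}\Delta\le C\Lambda L$.

*Step 6: conclusion.* By Chebyshev's inequality and Step 4, the conditions

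$$|\Delta-\mathbb E\Delta|\le x/2,\qquad T\le\mathbb ET+x,\qquad\ln\rho\le x$$

hold outside an event of $Q'$-probability at most $C\Lambda L/x^2+CL^{3/5}/x$. When they hold, $\Delta\ge0$, and (10) gives $Z+\ln\rho\le J(t)+5x\le L-x$. So (11) yields

$$\mathbb P_p\big(\sigma\le K_{(1-96\varepsilon)n^*}\big)\le e^{-16\varepsilon L}+\frac{C\ln(1/(c\varepsilon^2))}{\varepsilon^3L}+\frac{C}{\varepsilon L^{2/5}} .$$

We may assume $\varepsilon_0<1/96$, since otherwise the claim is trivial. For $\varepsilon\ge\varepsilon_0$, the logarithm is at most $\ln(L/c)=\varepsilon_0^3L$. The integral of the right side over $[\varepsilon_0,1/96)$ is then at most

$$C\big(L^{-1}+\varepsilon_0+L^{-2/5}\ln L\big)\le C\varepsilon_0 .$$

Now (6) gives $\mathbb E_p\sigma\ge(1-C\varepsilon_0)n^*$.

**Part II: the bound $1/C$.**

Suppose $\mathbb P_p(\sigma\le K_t)\ge3/4$. We show that $n^*\le2002\,t$, which proves the bound by (6). Put

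$$\kappa=1000,\qquad\eta=\big(c-m((\kappa+1)t)\big)_+,\qquad d=2\eta+4\sqrt{c/(\kappa t)} .$$

Let $R$ be the law of independent variables $N'_i\sim\mathrm{Poi}(\lambda_i)$ and $f\sim\mathrm{Poi}(td)$. Evaluate $A$ on the profile of $N'$ with $f$ extra singletons, and put $S=\sum_{i:N'_i=0}p_i$. Apply (7) to $p$ together with a weight $d$ split equally among more and more atoms. In the limit,

$$\mathbb E_R\big[A\,\mathbf 1\{S+d>c(1+d)\}\big]\le\delta. \tag{12}$$

We define a law $Q'$ for $(N',f)$, starting from independent $N_i\sim\mathrm{Poi}(\lambda_i)$.

If $d>c/2$, take $N'=N$ and $f=0$. Then $\mathrm{KL}(Q'\|R)=td\le2td^2/c$.

Otherwise $\eta\le c/4$, so some finite $\mathcal U$ has $\mu:=\sum_{i\in\mathcal U}p_ie^{-(\kappa+1)\lambda_i}\ge c/2$. Put $s=d/\mu\le1$. Obtain $N'$ by resetting each count $N_i=1$ with $i\in\mathcal U$ to zero, independently with probability $se^{-\kappa\lambda_i}$. Let $f$ be the number of resets, so that $\mathbb Ef=td$. For $i\in\mathcal U$, the $\chi^2$-divergence of $N'_i$ from Poi$(\lambda_i)$ is

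$$s^2\lambda_i(1+\lambda_i)e^{-(2\kappa+1)\lambda_i}\le s^2\lambda_ie^{-(\kappa+1)\lambda_i}.$$

These bounds sum to $td^2/\mu\le2td^2/c$. Given $N'$, Lemma 4(a) applies to $f$ with $\beta_i\le\lambda_ie^{-\kappa\lambda_i}\le1/\kappa$. By the chain rule, in both cases,

$$\mathrm{KL}(Q'\|R)\le\frac{2td^2}c+\frac2\kappa\le\frac{16t\eta^2}c+\frac{66}\kappa\le\frac{16t\eta^2}c+\frac L{20}.$$

Choose $\theta\in(0,1]$ so that $S^\circ=\theta\sum_ip_ie^{-\kappa\lambda_i}\mathbf 1\{N_i=0\}$ has mean $c-\eta$. Its terms are independent and at most $1/(\kappa t)$, so its variance is at most $c/(\kappa t)$. With probability at least $3/4$, we therefore have $S\ge S^\circ>c-d/2$, which implies $S+d>c(1+d)$.

Under $Q'$ the profile is that of $(N_i)$, so the integrand in (12) has $Q'$-mean at least $1/2$. By data processing and $\delta\le1/4$,

$$\mathrm{KL}(Q'\|R)\ge-\tfrac12\ln\big(4\delta(1-\delta)\big)\ge L/10 .$$

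Thus $t\eta^2/c\ge L/320$, and (4) gives $J(2002\,t)\ge1001L/640>L$. □

#### Proof of Proposition 4

For $z\ge\gamma$, let $k\ge1$ be the largest index with $\gamma^kL/b\le zn^*$. Since $L/n^*\le b<1$ and $\ln\gamma\ge1/(2L)$,

$$n_k\le zn^*,\qquad Ln_k/n^*\ge J_0:=Lz/\gamma-1,\qquad k+1\le2Lz\,e^{D}.$$

Using $\gamma\le2$ and $L/\gamma\ge L-1$, we get

$$J_0-h_k\ge\tfrac12L(z-1)-3-6\ln(2Lz)-6D .$$

For $z\ge z_0:=1+C(1+\ln L+D)/L$, the right side is at least $L(z-1)/4$. In that case $n_k>n^*$, and Lemma 3 gives $J(n_k)\ge J_0$. The function $(J-h)^2/J$ increases in $J$ for $J>h$. So Lemma 5 yields

$$\mathbb P_p(\tau>zn^*)\le C\exp\Big(-\frac{L(z-1)^2}{Cz}\Big)\qquad(z\ge z_0).$$

Integrating over $z$ gives $\mathbb E_p\tau/n^*\le z_0+C/\sqrt L$, which is the first claim.

For $\sigma_p$, check at the times $n'_k=\lfloor\gamma^kn^*\rfloor$, $k\ge1$. Stop if $\hat\Phi_{n'_k}(w_k)\ge h_k$, where $w_k$ maximizes the function $\Phi_{n'_k}$ computed from $p$. The $w_k$ are deterministic, so (2) and $\sum_ke^{-h_k}\le\delta$ give validity for every distribution. The calculation above now applies with $k+1\le2Lz$, which removes $D$. □

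#### Proof of Theorem 2

As $N\to\infty$, the coincidences among any fixed number of restarts from $p^{a,N}$ converge in law to those of a model $\mathbb P_a$. In this model, each restart independently gives a fresh minimum with probability $a$, and the main minimum otherwise.

For $a>c$ and large $N$, we have $M_n\ge a(1-n/N)\ge c$. So validity gives $\mathbb P_a(\sigma\le n)\le\delta$ for every $n$. By continuity, the same holds for $a=c$.

Put

$$\eta_k=ce^{-k^2},\qquad a_k=c-\eta_k,\qquad t_k=\lfloor c\ln k/(8\eta_k^2)\rfloor .$$

The divergence of Bernoulli$(a_k)$ from Bernoulli$(c)$ is at most $2\eta_k^2/c$. Over $t_k$ draws, it totals at most $\frac14\ln k$. Over $t_{k-1}$ draws it tends to zero, so Pinsker's inequality gives $\mathbb P_{a_k}(\sigma\le t_{k-1})\le\delta+o(1)$.

Suppose $\mathbb P_{a_k}(\sigma\le t_k)\ge3/4$ for all large $k$. Then the disjoint events $E_k=\{t_{k-1}<\sigma\le t_k\}$ eventually satisfy $\mathbb P_{a_k}(E_k)\ge1/4$. Data processing gives

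$$\tfrac14\ln\big(1/\mathbb P_c(E_k)\big)-\ln2\le\tfrac14\ln k .$$

So $\mathbb P_c(E_k)\ge1/(16k)$, which contradicts $\sum_k\mathbb P_c(E_k)\le1$.

Hence $\mathbb P_{a_k}(\sigma\le t_k)<3/4$ for infinitely many $k$. For each such $k$, the distribution $p=p^{a_k,N}$ with $N$ large enough has $\mathbb E_p\sigma\ge t_k/4$.

This distribution satisfies $m(t)\le a_k+e^{-t/2}$. For large $k$, applying (4) at $t=8cL/\eta_k^2$ gives $n^*\le16cL/\eta_k^2$, and hence $D\le3\ln k$. Therefore $\mathbb E_p\sigma/n^*\ge\ln k/(CL)$, which tends to infinity and is at least $D/(CL)$. □
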